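# Amplitude-Independent Uniqueness for Modulo Time Encoding of Periodic Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo event-driven sampling (MEDS) folds a signal into a fixed range and passes it to an asynchronous sigma-delta modulator (ASDM). Its published recovery guarantee is approximate and needs several triggers between any two folds, so the required trigger rate grows linearly with the amplitude. We show that noiseless uniqueness for periodic inputs needs no such growth. Let the input be a real trigonometric polynomial of known period and degree at most $P$, with no bound on its amplitude or number of folds. If the ratio of the ASDM feedback level to the fold height is irrational, and the ASDM threshold avoids a countable set, then $CP$ trigger intervals within one period determine every input up to a multiple of the fold height. Here $C$ is an absolute constant. For arbitrary encoder parameters, $2P+2$ intervals within one period determine almost every input, while $2P+1$ do not in general. The results cover modulo-hysteresis and the ideal modulo. The proofs use Ax's theorem on functional transcendence. They do not provide an efficient decoder or a noise bound.

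## I. Introduction

A time encoder describes a signal by the instants at which it triggers events. The ASDM is a standard example. Its triggers determine a bandlimited input when they are denser than the Nyquist rate and the input stays within the range of the circuit [2]. For clocked sampling, the Unlimited Sensing Framework (USF) removes the range restriction by folding the input. Its central guarantee is that a fixed multiple of the Nyquist rate suffices at every amplitude [3]. Florescu and Bhandari [1] combined the two devices into MEDS and validated the result in hardware.

**Bottleneck in the Current MEDS Guarantee.** The amplitude independence of USF is lost in this combination. Pointwise modulo samples differ from the true samples by elements of a lattice. An ASDM integrates over intervals of varying length, which destroys that structure. The method of [1] therefore detects the folds one at a time. For bandwidth $\Omega$ and hysteresis $h$, it requires the bound $T_{\max}$ on the trigger spacing to satisfy

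$$T_{\max}\le \frac{h}{2\Omega\|g\|_\infty}.$$

Its error bound also contains a term proportional to the number of folds. This leaves open whether a fixed encoder loses information when arbitrarily many folds fall between two triggers.

**Related Work.** Finite-energy bandlimited signals are determined by modulo samples above the Nyquist rate [6], [7]. This has been extended to nonuniform samples [8] and to generalized hysteresis encoders [9]. Those arguments use the decay of the signal, which periodic inputs lack. For periodic inputs, the Fourier–Prony method uses $2(P+M+1)$ samples when there are $M$ folds [4], and [10] characterizes identifiability from uniform ideal modulo samples. All of these results concern point samples. Modulo-hysteresis comes from [5]. Local averages of folded signals are studied in [11], and a different event-driven architecture in [12].

Analytic models with $m$ parameters are, under suitable hypotheses, identified by $2m+1$ generic measurements, or by $m+1$ for a fixed unknown [13], [14]. There each measurement is chosen freely. An ASDM chooses its own measurement times, so those theorems do not apply.

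Our main tool is Ax's theorem [15]. Applying it to a positive-dimensional family of solutions of an overdetermined system is an idea from the theory of unlikely intersections [16], [17].

**Contributions.** For periodic inputs of degree at most $P$, observed within one period, we prove the following.

- $CP$ trigger intervals determine **every** input, under an irrationality condition and outside a countable set of thresholds (Theorem 1).
- $2P+2$ intervals determine **almost every** input, for all encoder parameters (Theorem 2). This is one more than an ASDM needs without folding.
- The count $2P+2$ cannot be lowered in general (Proposition 1).

These are uniqueness statements for exact trigger times, up to the usual additive multiple of the fold height. The encoder of [1] is not modified. Competing inputs may have any amplitude.

**Notation.** The period is normalized to $2\pi$, and $\mathcal T_P$ denotes the real trigonometric polynomials of degree at most $P\ge1$. We write $X\lesssim Y$ or $X=O(Y)$ with absolute constants. The transcendence degree of a field $\mathbb E$ over $\mathbb C$ is $\operatorname{td}\mathbb E$, and $\operatorname{td}(\mathbb E'/\mathbb E)$ is the relative degree. The rank of a set of vectors is the dimension of its span.

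**Scope and Organization.** Section II describes the encoder and Section III states the results. Section IV develops the tools, Section V contains the remaining proofs, and Section VI concludes.

## II. The Modulo Event-Driven Encoder

### A. Model Description

Modulo-hysteresis has a threshold $\lambda>0$ and a parameter $h\in[0,\lambda)$. Its output follows the input until it reaches $\pm\lambda$, and then jumps by $\mp2\lambda_h$, where $\lambda_h=\lambda-h/2$. We use only the following properties. Fix a countable set of levels $\Lambda\subset\mathbb R$.

**Definition 1 (Folding).** A folding of $g\in\mathcal T_P$ is a function

$$x(t)=g(t)-2\lambda_h\,n(t),\qquad 0\le t\le2\pi, \tag{1}$$

where $n$ is a right-continuous, integer-valued step function. It has finitely many jumps $s_r=\pm1$, at *folding times* $\tau_r>0$ satisfying

$$g(\tau_r)\in\Lambda,\qquad s_r\,g'(\tau_r)\ge0 .$$

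A constant input has no folding times.

Modulo-hysteresis is a folding with $\Lambda=\{\pm\lambda\}+2\lambda_h\mathbb Z$. So is the ideal modulo ($h=0$), after a change at finitely many points. The initial value $n(0)$ need not be known.

The ASDM has a feedback level $b>0$ and a threshold $\delta>0$. Starting from $t_0=0$, its triggers satisfy the $t$-transform [1], [2]

$$\int_{t_k}^{t_{k+1}}\big(x(t)+(-1)^kb\big)\,dt=(-1)^k\,2\delta,\qquad k\ge0. \tag{2}$$

If $|x|\le\lambda<b$, then $t_{k+1}-t_k\le T_{\max}=2\delta/(b-\lambda)$.

### B. Collisions

**Definition 2 (Collision).** A triple $(\delta,g,\tilde g)$ with $g,\tilde g\in\mathcal T_P$ is a collision of length $K$ if both conditions below hold.

1. The difference $\tilde g-g$ is not a constant in $2\lambda_h\mathbb Z$.
2. Some foldings of $g$ and $\tilde g$ satisfy (2) for $0\le k<K$ with the same times $0=t_0<\dots<t_K\le2\pi$.

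If $g$ takes part in no collision with threshold $\delta$, then every input consistent with these triggers equals $g$ modulo $2\lambda_h\mathbb Z$.

## III. Uniqueness from Modulo Event-Driven Data

### A. The Case of All Inputs

**Theorem 1 (Constant Oversampling).** There is an absolute constant $C\in\mathbb N$ with the following property. Fix $\Lambda$, $\lambda_h$ and $b$ with $b/(2\lambda_h)$ irrational. For every $P\ge1$, there are only countably many collisions $(\delta,g,\tilde g)$ of length $CP$.

Let $\mathcal E$ be the countable set of thresholds that occur in these collisions, over all $P$. For modulo-hysteresis or the ideal modulo with $\lambda<b$, the theorem gives a sampling criterion. If $\delta\notin\mathcal E$ and

$$T_{\max}\le\frac{2\pi}{C\,\Omega},\qquad \Omega=P,$$

then the first $CP$ trigger intervals determine every $g\in\mathcal T_P$ modulo $2\lambda_h\mathbb Z$. Neither the criterion nor $\mathcal E$ depends on the amplitude. For $\delta\in\mathcal E$, the criterion still determines all but countably many inputs.

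### B. The Case of Almost All Inputs

**Theorem 2 (One Extra Interval).** Fix any $\Lambda$, $\lambda_h$, $b$ and $\delta$. The inputs $g\in\mathcal T_P$ that take part in a collision $(\delta,g,\tilde g)$ of length $2P+2$ form a set of Lebesgue measure zero.

Thus $T_{\max}\le\pi/(P+1)$ suffices for almost every input. The Nyquist spacing is $\pi/P$.

**Proposition 1 (Sharpness).** Consider modulo-hysteresis with $0\le h<\lambda<b$, and assume $(2P+1)T_{\max}<\pi$. Then every $g$ in some nonempty open subset of $\mathcal T_P$ takes part in a collision of length $2P+1$.

*Proof.* Put $t^*=(2P+1)T_{\max}$ and $g_0(t)=\sin(t-t^*/2)+\sin(t^*/2)$. Then $g_0(0)=0$ and $g_0'>0$ on $[0,t^*]$. Let $g=Ag_0+f$, where $f$ ranges over a small neighborhood of $0$ in $\mathcal T_P$, and let $A\to\infty$.

The first folding time tends to $0$. From then until $t^*$, the function $x-h/2$ is a zero-mean periodic function of $g$. Integration by parts gives $\int_0^t(x-h/2)\to0$, uniformly in $t\le t^*$ and $f$. Hence $t_1,\dots,t_{2P+1}$ converge to the triggers of the constant input $h/2$.

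A nonzero element of $\mathcal T_P$ has at most $2P$ zeros in a period. So exactly one $\tilde g\in\mathcal T_P$ has the same integrals as $x$ over the $2P+1$ intervals. By continuity $\tilde g\to h/2$. For large $A$ we have $\|\tilde g\|_\infty<\lambda$, so $\tilde g$ is not folded and satisfies (2). The difference $\tilde g-g$ is not constant. ∎

## IV. Families of Collisions

A time $v$ enters the encoding equations in two ways. The integrals of $n$ depend linearly on $v$, while the input depends polynomially on $e^{iv}$. Along a family of collisions, Ax's theorem supplies derivations that keep every $v$ fixed without being trivial. We use them to build functions with $O(P)$ zeros that must vanish in many trigger intervals.

### A. Reduction to Analytic Families

From now on $2\lambda_h=1$, and folds after $t_K$ are ignored. Write $g=c+G'$, where $c$ is the mean of $g$ and $G\in\mathcal T_P$ has $G(0)=0$. *Interval $k$* is $(t_k,t_{k+1}]$. Put

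$$\Delta_k=t_{k+1}-t_k,\qquad n_k=n(t_k),\qquad \beta_k=c+(-1)^kb .$$

Then (2) reads

$$G(t_{k+1})-G(t_k)=w_k+2(-1)^k\delta, \tag{3}$$

where

$$w_k=N_k-\beta_k\Delta_k,\qquad N_k=n_{k+1}t_{k+1}-n_kt_k-\sum_{t_k<\tau_r\le t_{k+1}}s_r\tau_r . \tag{4}$$

Tildes denote the same quantities for $\tilde g$.

The *discrete data* of a collision are the exact degrees of both inputs, the values $n(0),\tilde n(0)$, and the number of folds together with the level, sign and interval of each. Its *coordinates* are $\delta$, the real coefficients of both inputs, and all trigger and folding times.

A *$q$-parameter family* consists of collisions with fixed discrete data whose coordinates are real-analytic functions on a ball in $\mathbb R^q$. The $q$ parameters are required to be among the coordinates.

**Lemma 1.** If there are uncountably many collisions of length $K$, there is a one-parameter family of them. If Theorem 2 fails, there is a family of length $2P+2$ in which $\delta$ is constant and the parameters are the $2P+1$ coefficients of $g$.

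*Proof.* There are countably many choices of discrete data. For each, the coordinates range over a semianalytic set, which is a countable union of analytic submanifolds [18]. In the first case, one of these manifolds has positive dimension. In the second, Sard's theorem shows that the projection of one of them to $g$ is a submersion somewhere. It therefore has a local analytic section. ∎

Two constant inputs cannot collide, so we assume that $g$ is nonconstant.

### B. Transcendence Estimates

Fix a family. A *time* is a trigger time or a folding time of either input, viewed as a function of the parameters. We use the following objects.

- $V$ is the $\mathbb Q$-span of the times modulo constant functions. The folding times span the subspace $V_\tau$.
- $\mathbb F$ is an algebraic closure of the field generated over $\mathbb C$ by all coordinates and by $e^{iv}$ for all times $v$.
- $\mathbb K\subset\mathbb F$ is generated over $\mathbb C$ by $\delta$ and the coefficients of both inputs. Put $D=\operatorname{td}\mathbb K$.
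- $\mathbb T\subset\mathbb F$ is the algebraic closure of the field generated over $\mathbb C$ by the times.
- $\mathfrak D_0$ is the $\mathbb F$-space of derivations of $\mathbb F$ that vanish on $\mathbb T$. Its dimension is $d=\operatorname{td}(\mathbb F/\mathbb T)$, and its common kernel is $\mathbb T$.

Let $\chi_k=1$ for odd $k$ and $\chi_k=0$ for even $k$. Summing (3) gives

$$G(t_k)+ct_k-2\chi_k\delta\in\mathbb T, \tag{5}$$

and likewise for $\tilde g$. At a folding time $\tau$, the element $e^{i\tau}$ is algebraic over $\mathbb K$, because the fold level is constant. With (5), this shows that $\mathbb F$ is algebraic over the compositum $\mathbb K\mathbb T$. In particular $d\le D$.

**Ax's Theorem** [15, Theorem 3]. Let $y_1,\dots,y_m$ be analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{td}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ is at least $m$ plus the generic rank of their Jacobian.

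For a field $\mathbb C\subset\mathbb E\subset\mathbb F$, an element of $V\otimes_{\mathbb Q}\mathbb E$ has a value in $\mathbb F$, defined modulo $\mathbb E$. We write $\mathbb E(W)$ for the field generated by the values of a set $W$. Through (4) we regard $w_k$ as such a tensor.

**Lemma 2 (Rank Estimates).** In a $q$-parameter family the following hold.

(a) $d\ge q+\dim V-\operatorname{td}\mathbb T\ge q$.

(b) Every $W\subset V\otimes\mathbb E$ satisfies $\operatorname{rank}W\le\operatorname{td}(\mathbb E(W)/\mathbb E)+\operatorname{td}\mathbb E+d$.

(c) If $u_k,v_k\in V$ and $\beta\in\mathbb F\setminus\mathbb Q$, then $\operatorname{rank}\{u_k\}\le2\operatorname{rank}\{v_k-\beta u_k\}$ in $V\otimes\mathbb F$.

*Proof.* (a) Extend a basis of $V$, using parameters, to a basis of the span of the times and parameters. Apply Ax's theorem to $i$ times this basis, whose Jacobian has rank $q$. Each added parameter lies in $\mathbb F$, so its exponential raises the transcendence degree by at most one. Hence $\operatorname{td}\mathbb F\ge\dim V+q$. Also $\operatorname{td}\mathbb T\le\dim V$.

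(b) Complete a basis of the span of $W$ to a basis of $V\otimes\mathbb E$. This gives

$$\operatorname{td}\mathbb T\le\operatorname{td}\mathbb E+\operatorname{td}(\mathbb E(W)/\mathbb E)+\dim V-\operatorname{rank}W .$$

Now use (a).

(c) Let $\beta'\ne\beta$ be a conjugate of $\beta$ over $\mathbb Q$, or $\beta+1$ if $\beta$ is transcendental. The sets $\{v_k-\beta u_k\}$ and $\{v_k-\beta'u_k\}$ have equal rank. Their joint span contains every $u_k$. ∎

### C. Test Functions

We treat a trigonometric polynomial $f$ over $\mathbb F$ as a Laurent polynomial in $z=e^{it}$, so that $f'=iz\,df/dz$. Its value at a time $v$ is $f(v)$, and its value at $z=\zeta$ is $f[\zeta]$. All derivations $\partial$ of $\mathbb F$ are taken to vanish on $\mathbb C$, and $\partial f$ is computed coefficientwise.

The formula $e_\partial(v)=\partial(e^{iv})/(ie^{iv})$ defines a $\mathbb Q$-linear map $V\to\mathbb F$, and

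$$\partial\big(f(v)\big)=(\partial f)(v)+f'(v)\,e_\partial(v). \tag{6}$$

At $z=1$, the function $\partial G$ vanishes to at least the same order as $G$, while $G'$ vanishes to order one less. Therefore

$$\partial G\in\mathbb F\,G'\quad\Longrightarrow\quad\partial G=0. \tag{7}$$

Let $f$ have highest and lowest frequencies $\pm p$, with $1\le p\le P$. Let $\mathfrak D$ be an $\mathbb F$-space of derivations. We need three notions.

- $\sigma$ is the codimension in $\mathfrak D$ of $\{\partial\in\mathfrak D:\partial f\in\mathbb Ff'\}$.
- A zero $\zeta\in\mathbb F^*$ of $f'$ is *moving* if $\mathfrak D$ does not annihilate $f[\zeta]$. Let $\mu\le2P$ be the number of moving zeros, with multiplicity.
- A time $v$ is *pinned* if $\mathfrak D$ annihilates $f(v)$ and $f'(v)\ne0$.

The next lemma is a Wronskian-type argument with several derivations. Its point is that the degree depends on the ratio $R/\sigma$.

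**Lemma 3 (Test Functions).** Assume $\sigma\ge1$, and let $\mathcal S\subset V\otimes\mathbb F$ have rank $R$. There are a linear functional $L$ on $V\otimes\mathbb F$ and a nonconstant $\rho\in\mathbb F(z)$ such that:

(a) $L(\mathcal S)=0$, and $L(v)=\rho(v)$ for every pinned time $v$;

(b) $\deg\rho\le2\mu(R/\sigma+1)$, and all poles of $\rho$ are zeros of $f'$;

(c) $L(v)=L(v')$ whenever two times satisfy $e_\partial(v)=e_\partial(v')$ for all $\partial\in\mathfrak D$.

**Counting real zeros.** Finitely many elements of $\mathbb F$ can be represented by analytic functions on a smaller ball inside any given ball. They can then be evaluated at a point where the nonzero ones stay nonzero. All zero counts and order comparisons below refer to such an evaluation.

The linear relations that we impose on $L$ have real coefficients. After evaluation we may therefore replace $\rho$ and the values of $L$ by their real parts, or by their imaginary parts, and keep $\rho$ nonconstant on the real line. The derivative of this real function has $O(\deg\rho)$ zeros in $[0,2\pi]$.

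We also use a standard bound [19]. A nonzero function $\sum_{j=0}^{m}t^jA_j(t)$, where the $A_j$ are trigonometric polynomials of degree at most $p$, has $O((m+1)(p+1))$ zeros in $[0,2\pi]$.

### D. The Length of a One-Parameter Family

In this subsection $q=1$ and $K\ge C_1P$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 4.** Every $\partial\in\mathfrak D_0$ satisfies

$$(\partial G)\,\tilde G'=(\partial\tilde G)\,G',\qquad(\partial c)\,\tilde G'=(\partial\tilde c)\,G',\qquad(\partial\delta)\,(\tilde G'-G')=0 .$$

In particular, $\partial=0$ if $\partial G$, $\partial c$ and $\partial\delta$ all vanish.

*Proof.* Apply $\partial$ to (5) for both inputs and eliminate $e_\partial(t_k)$. The function

$$\Phi(t)=(\partial G+t\,\partial c)\,\tilde G'-(\partial\tilde G+t\,\partial\tilde c)\,G'$$

satisfies $\Phi(t_k)=2\chi_k(\partial\delta)(\tilde G'-G')(t_k)$. Counting zeros at the even triggers gives $\Phi=0$, which yields the first two identities. The odd triggers then give the third. Under the last hypothesis, $\partial$ vanishes on $\mathbb K\mathbb T$ and hence on $\mathbb F$. ∎

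**Lemma 5 (Rank of the Trigger Spacings).** Assume $\tilde G\ne G$. Let $J$ be a set of intervals and $R=\operatorname{rank}\{\Delta_k:k\in J\}$. Put $\mathfrak D=\{\partial\in\mathfrak D_0:\partial c=0\}$.

(a) If $\mathfrak D\ne0$, then $|J|\lesssim P+\mu R/\dim\mathfrak D$, where $\mu$ counts the moving zeros of $G'$.

(b) If $\mathfrak D=0$, then $d=1$ and $|J|\lesssim(R+1)^2P$.

Since $\dim\mathfrak D\ge d-1$, a bound $R\lesssim d$ implies $|J|\lesssim P$ in both cases.

**Proposition 2 (Nonproportional Inputs).** If $b\notin\mathbb Q$ and $\tilde G\notin\mathbb F\,G$, then $K\lesssim P$.

**Proposition 3 (Proportional Inputs).** If $b\notin\mathbb Q$ and $\tilde G\in\mathbb F\,G$, then $K\lesssim P$.

*Proof of Theorem 1.* For a large absolute constant $C$, the two propositions exclude every one-parameter family of length $CP$. Lemma 1 completes the proof. ∎

## V. Proofs

It remains to prove Lemmas 3 and 5, Propositions 2 and 3, and Theorem 2.

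### Proof of Lemma 3

For $\partial\in\mathfrak D$ put $\rho_\partial=-\partial f/f'$. This function is regular at $z=0$ and $z=\infty$. Near a zero $\zeta$ of $f'$, write $f-f[\zeta]=(z-\zeta)^mu(z)$ with $m\ge2$ and $u(\zeta)\ne0$. Applying $\partial$ gives

$$\partial f\equiv\partial(f[\zeta])\pmod{(z-\zeta)^{m-1}}.$$

So $\rho_\partial$ has a pole of order $m-1$ at $\zeta$ if $\partial(f[\zeta])\ne0$, and is regular there otherwise. In particular, $\rho_\partial$ is constant exactly when $\partial$ annihilates all critical values of $f$. We can therefore choose zeros $\zeta_1,\dots,\zeta_\sigma$ and derivations $\partial_1,\dots,\partial_\sigma\in\mathfrak D$ for which $\big(\partial_j(f[\zeta_l])\big)_{j,l}$ is the identity matrix.

For $1\le j\le\sigma$ and $1\le a\le\lfloor R/\sigma\rfloor+1$, define

$$\rho_{j,a}=\Big(\partial_j+\rho_{\partial_j}\frac{d}{dt}\Big)^{a-1}\rho_{\partial_j},\qquad L_{j,a}(v)=\partial_j^{\,a-1}\big(e_{\partial_j}(v)\big)\quad(v\in V).$$

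Extend each $L_{j,a}$ linearly to $V\otimes\mathbb F$. For a pinned time, (6) gives $e_{\partial_j}(v)=\rho_{\partial_j}(v)$. Induction gives $L_{j,a}(v)=\rho_{j,a}(v)$.

The function $\rho_{j,a}$ is regular wherever $\rho_{\partial_j}$ is. At a pole of $\rho_{\partial_j}$ of order $m-1$, the operator $\rho_{\partial_j}\,d/dt$ raises a positive pole order by exactly $m\ge2$, while $\partial_j$ raises it by at most one. So the pole of $\rho_{j,a}$ there has order exactly $am-1\le2a(m-1)$. Comparing poles at $\zeta_1,\dots,\zeta_\sigma$ shows that the $\rho_{j,a}$ are linearly independent modulo constants.

There are more than $R$ pairs $(j,a)$, so a nontrivial combination $L$ of the $L_{j,a}$ vanishes on $\mathcal S$. Let $\rho$ be the same combination of the $\rho_{j,a}$. Properties (a)–(c) follow. ∎

### Proof of Lemma 5

By Lemma 4, $\partial\delta=0$ for every $\partial\in\mathfrak D_0$.

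(a) Apply Lemma 3 with $f=G$ and $\mathcal S=\{\Delta_k:k\in J\}$. By (7) and Lemma 4, $\sigma=\dim\mathfrak D$. By (5), every trigger with $G'(t_k)\ne0$ is pinned.

Discard the $O(P)$ intervals whose closure contains a zero of $G'$. On each remaining interval of $J$ we have $\rho(t_k)=\rho(t_{k+1})$, so $\rho'$ vanishes inside it. The degree bound gives (a).

(b) Here $\mathfrak D_0$ is spanned by one derivation $\partial$, and $\partial c\ne0$. Let $T$ be an indeterminate annihilated by $\partial$ and by $d/dt=iz\,d/dz$. Define

$$\rho_1=-\frac{\partial G+T\,\partial c}{G'},\qquad\rho_{a+1}=\Big(\partial+\rho_1\frac d{dt}\Big)\rho_a .$$

Since $\partial t_k=0$, equations (5) and (6) show that $\partial^{a-1}(e_\partial(t_k))$ is the value of $\rho_a$ at $(z,T)=(e^{it_k},t_k)$, whenever $G'(t_k)\ne0$.

By induction $\rho_a=B_a/(G')^{2a-1}$, where $B_a$ has trigonometric degree at most $(2a-1)P$ and degree at most $a$ in $T$. The coefficient of $T^a$ in $\rho_a$ is

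$$(-\partial c)^a\Big(\frac1{G'}\frac d{dt}\Big)^{a-1}\frac1{G'} .$$

It has poles, so it is nonzero. Hence $\rho_1,\dots,\rho_{R+1}$ are linearly independent modulo constants.

Some nontrivial combination of the functionals $\partial^{a-1}\circ e_\partial$, $1\le a\le R+1$, annihilates every $\Delta_k$ with $k\in J$. Set $T=t$ in the same combination of the $\rho_a$. The result is a nonconstant function of $t$. The derivative of a nonconstant real or imaginary part has $O((R+1)^2P)$ zeros. Conclude as in (a). ∎

### Proof of Proposition 2

Since $b\notin\mathbb Q$, we can choose $\varepsilon=\pm1$ such that $c+\varepsilon b$ is not a rational constant. Call interval $k$ *marked* if $(-1)^k=\varepsilon$. Here and in the next proof, it suffices to show that there are $O(P)$ marked intervals.

By Lüroth's theorem, $\mathbb F(G,\tilde G)=\mathbb F(H)$ for some $H\in\mathbb F(z)$ of degree $m\le2P$. Write $G=\varphi(H)$ and $\tilde G=\tilde\varphi(H)$. The rational functions $\varphi,\tilde\varphi$ have degree at most $2P/m$.

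*Step 1: the marked spacings have rank $O(d+P/m)$.* Let $\mathbb E$ be generated over $\mathbb C$ by $\delta,c,\tilde c$ and the coefficients of $\varphi,\tilde\varphi$. Then $\operatorname{td}\mathbb E\lesssim P/m$. Choose a maximal set of indices $k$ for which the values $H(t_k)$ are finite and algebraically independent over $\mathbb E$. Let $u$ be its size.

The functions $1,\varphi,\tilde\varphi$ are linearly independent, because $G$ and $\tilde G$ are nonproportional and vanish at $0$. So the $2u$ elements $G(t_k),\tilde G(t_k)$ with these indices are linearly independent over $\mathbb E$, modulo $\mathbb E$. By (3), they are values of elements of $V\otimes\mathbb E$. Lemma 2(b) gives $2u\le u+\operatorname{td}\mathbb E+d$.

All the $G(t_k)$ together generate a field of transcendence degree at most $u$ over $\mathbb E$. Lemma 2(b) now gives $\operatorname{rank}\{w_k\}\le2(\operatorname{td}\mathbb E+d)$. By Lemma 2(c), the marked $\Delta_k$ have rank $R\lesssim d+P/m$.

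*Step 2: $G'$ has at most $2m-2$ moving zeros.* Let $\partial\in\mathfrak D_0$. Lemma 4 gives $\partial c=0$, so $\mathfrak D=\mathfrak D_0$ in Lemma 5. It also shows that the derivation $\partial-(\partial G/G')\,d/dt$ of $\mathbb F(z)$ annihilates both $G$ and $\tilde G$.

Let $Q(X,Y)$ be the irreducible polynomial with $Q(G,\tilde G)=0$, scaled so that one coefficient is $1$. Then $(\partial Q)(G,\tilde G)=0$, which forces $\partial Q=0$. Thus $Q$ has coefficients in $\mathbb T$.

Every finite branch value of $\varphi$ is a root of the leading coefficient or the discriminant of $Q$ with respect to $Y$. It therefore lies in $\mathbb T$. At a moving zero, the value of $G$ is outside $\mathbb T$, so $G$ and $H$ have the same ramification index there. The Riemann–Hurwitz formula gives $\mu\le2m-2$.

By Lemma 5(a), the number of marked intervals is $\lesssim P+m(d+P/m)/d\lesssim P$. ∎

### Proof of Proposition 3

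Write $\tilde G=\kappa G$ and $\theta=\tilde c-\kappa c$, so that $\tilde g=\kappa g+\theta$. If $\kappa=1$, then $\theta\notin\mathbb Z$ by the definition of a collision. Comparing (3) for the two inputs gives

$$\tilde N_k-\kappa N_k-\big(\theta+(-1)^k(1-\kappa)b\big)\Delta_k+2(-1)^k(1-\kappa)\delta=0. \tag{8}$$

Define marked intervals as above.

*Step 1: marked intervals without folds.* If neither input folds in a marked interval, then (8) becomes

$$\big(\theta+\varepsilon(1-\kappa)b-\tilde n_k+\kappa n_k\big)\Delta_k=2\varepsilon(1-\kappa)\delta .$$

This is impossible when $\kappa=1$. Otherwise it gives $\Delta_k\in\mathbb C(\delta,\kappa,\theta)$. By Lemma 2(b), these spacings have rank at most $d+3$. By Lemma 5, there are $O(P)$ such intervals.

Call a marked interval *active* if it contains a fold of $g$. We show that there are $O(P)$ active intervals, assuming only that at least one of $c+\varepsilon b$ and $\tilde c+\varepsilon b$ is not a rational constant. If $\tilde g$ has folds, then it is nonconstant, and the same argument applies with the inputs exchanged.

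*Step 2: removing $O(P)$ intervals.* Fix a parameter value. Call interval $k$ *regular* if:

- $G'G''$ has no zero on $[t_k,t_{k+1}]$; and
- neither $c+b$ nor $c-b$ lies in the closed interval with endpoints $n_k,n_{k+1}$.

These properties persist at nearby parameter values, where all later evaluations are made. A *run* is a maximal string of consecutive regular intervals.

Only $O(P)$ intervals violate the first condition. Between them $g$ is monotone, and hence so is $n_k$. In each such stretch, the intervals that violate the second condition for a given sign are consecutive, and at most two of them contain a fold of $g$. Thus there are $O(P)$ runs and $O(P)$ irregular active intervals.

Take the runs that contain an active interval, and delete the first and last interval of each. Let $J$ be the remaining set of intervals, and call their endpoints *nodes*. It suffices to count the active intervals in $J$.

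*Step 3: a rank bound.* We claim that

$$\mathcal S=\{w_k:k\in J\}\cup\{\Delta_k:k\in J\text{ marked}\}\quad\text{has rank at most }18D. \tag{9}$$

Let $\mathbb L$ be the algebraic closure in $\mathbb F$ of the field generated by $\mathbb K$ and all folding times. It contains $e^{i\tau}$ for every folding time $\tau$. Write $\equiv$ for additive congruence modulo $\mathbb L$.

We first show that the nodes have transcendence degree $u\le2D$ over $\mathbb L$. Subtracting (3) for the two inputs and summing gives

$$(\kappa-1)G(t_k)\equiv(\tilde n_k-n_k-\tilde c+c)\,t_k .$$

If $\kappa=1$, every $t_k$ lies in $\mathbb L$, and $u=0$. Suppose $\kappa\ne1$, and put $\alpha_k=(\tilde n_k-n_k-\tilde c+c)/(\kappa-1)\in\mathbb K$. Then

$$G(t_k)\equiv\alpha_kt_k,\qquad(\alpha_{k+1}+\beta_k-n_{k+1})\,t_{k+1}\equiv(\alpha_k+\beta_k-n_k)\,t_k. \tag{10}$$

In particular $e^{it_k}$ is algebraic over $\mathbb L(t_k)$. If $t_k\notin\mathbb L$, then $e^{it_k}\in\mathbb L$ exactly when $\alpha_k=0$.

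*Observation.* Every node $t_k\notin\mathbb L$ has a *partner*: a trigger $t_j\in\mathbb Lt_k+\mathbb L$ such that no nontrivial integer combination $v$ of $t_k$ and $t_j$ has both $v\in\mathbb L$ and $e^{iv}\in\mathbb L$.

Suppose that $t_k$ has no partner. Call a trigger *linked* if it lies in $\mathbb Lt_k+\mathbb L$ but not in $\mathbb L$. Every linked trigger then has the form

$$t_j=\xi t_k+v,\qquad\xi\in\mathbb Q\setminus\{0\},\qquad v,\ e^{iv}\in\mathbb L. \tag{11}$$

Hence $\alpha_j=0$ if and only if $\alpha_k=0$. There are two cases.

1. *$\alpha_k\ne0$.* The coefficients of $t_k$ in the relations (10) for intervals $k-1$ and $k$ differ by $\pm2b$. One of them is nonzero, so a neighbor $t_j$ is linked. By (10) and (11),
$$G(\xi t_k+v)=\gamma G(t_k)+\gamma_0,\qquad\gamma=\xi\alpha_j/\alpha_k\neq0,\quad\gamma_0\in\mathbb L .$$
Since $e^{it_k}$ is transcendental over $\mathbb L$, the identity $G(\xi t+v)=\gamma G(t)+\gamma_0$ holds for all $t$. Comparing top frequencies gives $|\xi|=1$. Comparing ranges on the real line gives $|\gamma|=1$. Differentiation now gives $|G'(t_j)|=|G'(t_k)|$. But $(G')^2$ is strictly monotone on the regular interval between these triggers, a contradiction.

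2. *$\alpha_k=0$.* Then $\tilde c-c\in\mathbb Z$, so $c+\varepsilon b\notin\mathbb Q$. If one endpoint of a regular interval is linked, its $\alpha$ vanishes, and its coefficient in (10) is nonzero by regularity. So the other endpoint is linked too. Hence all triggers of the run are linked. On an active interval $j$ of that run, (10) and (11) force $(\beta_j-n_j)/(\beta_j-n_{j+1})\in\mathbb Q$. This is impossible, because $n_j\ne n_{j+1}$ and $\beta_j\notin\mathbb Q$.

This proves the observation.

Choose $u$ nodes that are algebraically independent over $\mathbb L$, and a partner for each. These $2u$ times are linearly independent modulo $V_\tau$. Indeed, suppose $v_1+\dots+v_u\in V_\tau$, where $v_l$ is an integer combination of the $l$th pair. Both $v_l$ and $e^{iv_l}$ are algebraic over $\mathbb L$ with the $l$th node adjoined. By the relation, they are also algebraic over $\mathbb L$ with the other chosen nodes adjoined. So both lie in $\mathbb L$, and the combination $v_l$ is trivial.

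Apply Lemma 2(b), with $\mathbb E=\mathbb K$, to these $2u$ times together with a basis of $V_\tau$. Since $d\le D$, we get $2u\le u+2D$. Thus $u\le2D$.

For every $\kappa$, the same lemma now shows that the nodes have rank at most $u+2D\le4D$ modulo $V_\tau$. Their exponentials therefore generate a field of transcendence degree at most $4D$ over $\mathbb K$. By (3), this field contains the values of $w_k$ and $\tilde w_k$ for $k\in J$. So these tensors have rank at most $6D$. By Lemma 2(c), the marked $\Delta_k$ with $k\in J$ have rank at most $12D$. This proves (9).

*Step 4: counting the active intervals.* Let $L$ vanish on $\mathcal S$, and put $y_k=L(t_k)$. Let $m_k$ be the number of folds of $g$ in interval $k\in J$. These folds have a common sign, so $L(w_k)=0$ reads

$$(a_k+m_k)\,y_{k+1}=a_ky_k+\sum_{t_k<\tau_r\le t_{k+1}}L(\tau_r),\qquad a_k=\pm(n_k-\beta_k). \tag{12}$$

By regularity, $a_k$ and $a_k+m_k$ are nonzero and have the same sign. On an active interval we also have $L(\Delta_k)=0$, and therefore

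$$y_k=y_{k+1}=\frac1{m_k}\sum_{t_k<\tau_r\le t_{k+1}}L(\tau_r). \tag{13}$$

Let $\sigma$ be defined by $f=g$ and the space of all derivations of $\mathbb F$ over $\mathbb C$. The folds of $g$ in regular intervals are pinned, since their levels are constant. The coefficients of $g$ have transcendence degree at most $\sigma+1$. Together with $\delta,\kappa,\theta$ they generate $\mathbb K$. Hence $D\le\sigma+4$.

*Case $\sigma\ge1$.* By (9), $\operatorname{rank}\mathcal S\le90\sigma$. Lemma 3 gives $L$ and $\rho$ with $\deg\rho\lesssim P$ and $L(\tau_r)=\rho(\tau_r)$ in (12). Take them real, as in Section IV-C.

Let $k<l$ be successive active intervals of $J$ in one run. We claim that $\rho'$ vanishes somewhere on $[t_k,t_{l+1}]$. If not, we may assume that $\rho$ is strictly increasing there. By (13), $y_{k+1}\le\rho(t_{k+1})$. The inequality $y_j\le\rho(t_j)$ then passes from $j$ to $j+1$:

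- If $a_j>0$, then (12) makes $y_{j+1}$ a convex combination of $y_j$ and the values $\rho(\tau_r)$.
- If $a_j<0$, then $y_{j+1}-y_j=\sum_r(\rho(\tau_r)-y_j)/(a_j+m_j)\le0$.

So $y_l\le\rho(t_l)$, whereas (13) gives $y_l>\rho(t_l)$. This proves the claim. Each zero of $\rho'$ lies in at most three such stretches, and there are $O(P)$ runs. Hence $J$ has $O(P)$ active intervals.

*Case $\sigma=0$.* Now $\operatorname{rank}\mathcal S\le72$. Every derivation satisfies $\partial g=-\eta g'$ for some $\eta\in\mathbb F$. Hence $\partial c=0$, and by (6), $e_\partial(\tau_r)=\eta$ at every fold of $g$ in a regular interval.

Choose a nonzero $\partial\in\mathfrak D_0$. By Lemma 4, $\partial G\ne0$ or $\partial\delta\ne0$. Put $f=G$ if $\partial G\ne0$, and $f=G-2\delta$ otherwise. In both cases $\partial f\notin\mathbb Ff'$; in the first case this follows from (7). Apply Lemma 3 to $f$, the space $\mathbb F\partial$ and $\mathcal S$. It gives $\deg\rho\lesssim P$.

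By Lemma 3(c), $L$ takes a single value $y$ on all the folds just mentioned. By (13), $y_k=y_{k+1}=y$ on every active interval of $J$. By (5), one endpoint of each such interval is pinned: the even one if $f=G$, and the odd one otherwise. That endpoint is a zero of $\rho-y$. Again $J$ has $O(P)$ active intervals. ∎

### Proof of Theorem 2

Suppose the theorem fails, and take the family from Lemma 1. Here $q=2P+1$, $K=q+1$, and $\delta$ is constant.

Let $\mathcal U$ be the $q$-dimensional $\mathbb F$-space of functions $A(t)+at$, where $A$ is a trigonometric polynomial of degree at most $P$ with $A(0)=0$. No nonzero element of $\mathcal U$ vanishes at $q$ of the points $t_1,\dots,t_K$. Indeed, by Rolle's theorem, the derivatives of its real and imaginary parts would have $2P+1$ zeros in $(0,2\pi)$.

*Step 1: the space $\mathfrak D_0$.* For $\partial\in\mathfrak D_0$, put $U_\partial=\partial G+t\,\partial c\in\mathcal U$, and define $\tilde U_\partial$ in the same way. By (5) and (6),

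$$U_\partial(t_k)=-G'(t_k)\,e_\partial(t_k),\qquad\tilde U_\partial(t_k)=-\tilde G'(t_k)\,e_\partial(t_k). \tag{14}$$

If $U_\partial=0$, then $\partial$ annihilates the coefficients of $g$. It then annihilates each $e^{it_k}$, which by (5) is algebraic over $\mathbb T$ and these coefficients. So $\tilde U_\partial=0$, and $\partial=0$.

Thus $\partial\mapsto U_\partial$ is injective and $d\le q$. Lemma 2(a) now shows that this map is onto $\mathcal U$, and that

$$\operatorname{td}\mathbb T=\dim V. \tag{15}$$

Let $\partial_*$ be the derivation with $U_{\partial_*}=t$. By (14), $G'(t_k)\ne0$ for $k\ge1$.

*Step 2: the inputs are proportional.* Evaluation at $t_1,\dots,t_K$ maps $\mathcal U$ onto a hyperplane in $\mathbb F^K$. It contains no coordinate vector, so its normal vector has no zero entry. By (14), the diagonal matrix with entries $\tilde G'(t_k)/G'(t_k)$ maps this hyperplane into itself. The normal vector is then an eigenvector, so all these entries equal one element $\kappa$.

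The polynomial $\tilde G'-\kappa G'$ has $2P+2$ zeros in a period. Hence $\tilde G=\kappa G$, and $\tilde g=\kappa g+\theta$ with $\theta=\tilde c-\kappa c$. By (14), $\tilde U_\partial=\kappa U_\partial$, which gives $\partial\kappa=\partial\theta=0$ for all $\partial\in\mathfrak D_0$. So $\kappa,\theta\in\mathbb T$. It follows that $g(\tau)\in\mathbb T$ at every fold of either input; if $\kappa=0$, then $\tilde g$ has no folds.

*Step 3: $t_1,\dots,t_K$ are linearly independent modulo $V_\tau$.* We have $e_{\partial_*}(t_k)=-t_k/G'(t_k)$, and $e_{\partial_*}(\tau)=-1/G''(\tau)$ at every fold. A linear relation would therefore give

$$\sum_{k=1}^K\frac{p_kt_k}{G'(t_k)}+\sum_\tau\frac{p_\tau}{G''(\tau)}=0, \tag{16}$$

with rational coefficients and some $p_j\ne0$.

The kernel $\mathbb E$ of $\partial_*$ is an algebraically closed field. It contains $\mathbb T$ and the coefficients of $G$, but not $e^{it_j}$. Choose a zero $\zeta\in\mathbb E^*$ of $G'$. Extend the specialization $e^{it_j}\mapsto\zeta$ to a place $\mathbb F\to\mathbb E\cup\{\infty\}$ that is the identity on $\mathbb E$. With $\ell_k=G(t_k)+ct_k\in\mathbb T$, this place sends $c$ to

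$$c^*=\big(\ell_j-G[\zeta]\big)/t_j .$$

The $j$th term of (16) is sent to $\infty$, so another denominator is sent to $0$. There are two possibilities:

- $c^*=(\ell_k-G[\zeta'])/t_k$ for some $k\ne j$ and some zero $\zeta'$ of $G'$;
- $c^*=g(\tau)-G'[\zeta'']$ for some fold $\tau$ and some zero $\zeta''$ of $G''$.

Apply the derivation in $\mathfrak D_0$ with $U_\partial=G'-G'(0)$. It sends every critical value of $G$ to $-G'(0)$, and every critical value of $G'$ to $0$. The two possibilities give $G'(0)/t_j=G'(0)/t_k$ and $G'(0)/t_j=0$, respectively. Both are false, since $G'(0)$ is a nonzero linear function of the parameters.

*Step 4: too many relations.* By (15) and Step 3, the triggers $t_1,\dots,t_K$ are algebraically independent over the field $\mathbb M$ generated over $\mathbb C$ by the folding times. Put

$$\gamma_k^\pm=\theta\pm(1-\kappa)b-\tilde n_k+\kappa n_k .$$

Equation (8), which uses only (3) and $\tilde G=\kappa G$, gives

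$$\gamma_{k+1}^\pm t_{k+1}-\gamma_k^\pm t_k\in\mathbb M(\kappa,\theta),\qquad0\le k<K,$$

where the sign is $(-1)^k$. By algebraic independence, the rank of this linear system in $t_1,\dots,t_K$ is at most $\operatorname{td}\mathbb C(\kappa,\theta)\le2$.

If no $\gamma_k^\pm$ vanishes, the system is triangular and has rank $K\ge4$, a contradiction.

If one of them vanishes, then $\theta\in\mathbb C(\kappa)$, so the rank is at most one. Moreover $\kappa\ne1$, since otherwise $\theta\in\mathbb Z$. Thus $\gamma_k^+\ne\gamma_k^-$ for every $k$. The columns of $t_1$ and $t_3$ are then nonzero, and are supported in rows $\{0,1\}$ and $\{2,3\}$, respectively. So the rank is at least two, again a contradiction. ∎

## VI. Conclusions and Future Work

**Summary of Results.** For periodic bandlimited inputs and exact trigger times, MEDS does not need to resolve its folds in order to determine its input modulo the fold height. If $b/(2\lambda_h)$ is irrational and $\delta$ avoids a countable set, a fixed multiple of the Nyquist rate suffices for every input. For arbitrary parameters, $2P+2$ intervals within one period suffice for almost every input, and this count is sharp in general. Neither result needs hysteresis or an amplitude bound.

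**Future Work.** The proofs leave three questions open.

1. The constant $C$ is large and has not been optimized. Counting dimensions suggests that about $4P$ intervals may suffice. We also do not know whether the irrationality condition or the exceptional thresholds can be removed for modulo-hysteresis.
2. An efficient decoder at these rates, and its sensitivity to timing errors, remain to be studied.
3. The argument is finite-dimensional. It does not decide whether an amplitude-independent rate suffices for all bounded, nonperiodic bandlimited inputs.
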